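# Complete Characterization of Weakly Efficient Solutions for Multiobjective Programming Problems with $k$-Regular Inequality-Type Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández-Jiménez, Rojas-Medar, Osuna-Gómez and Rufián-Lizana obtained generalized Karush-Kuhn-Tucker multipliers at weakly efficient solutions that have a 2-regular critical direction. We remove the need for a critical direction and allow degeneracy of any finite order $k$. Our hypothesis is that the constraints are $k$-regular on the nonzero elements of an explicit cone, which is generic for a fixed pattern of degeneracy. Then every weakly efficient solution that is not an isolated feasible point has multipliers along some nonzero tangent direction. We also find the weakest constraint qualification for a prescribed critical direction; for $k=2$ it can replace regularity. If these hypotheses hold at all feasible points and none is isolated, the weakly efficient solutions coincide with the generalized Karush-Kuhn-Tucker points exactly when the problem is $k$-KKT-pseudoinvex. In that setting, for $k=2$, they coincide for all pseudoconvex objectives exactly when the feasible set is convex.

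*Keywords:* Weak efficiency, degenerate constraints, constraint qualifications, generalized convexity

*Mathematics Subject Classification:* 90C29, 90C46, 26B25

## 1. Introduction

Decision problems often involve several criteria that cannot be minimized together. One then looks for the feasible points at which they cannot all be improved, the weakly efficient solutions. We consider the problem

$$\text{Min } f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}. \tag{MOP}$$

All functions are Fréchet differentiable on $\mathbb R^n$. An integer $k\ge2$ is fixed, and the active constraints are $k$ times Fréchet differentiable at the feasible points under study. Directions are columns, while gradients and multipliers are rows.

For regular constraints the characterization of the solution set has two halves. Every weakly efficient solution satisfies the Karush-Kuhn-Tucker (KKT) conditions, and the converse holds exactly for KKT-pseudoinvex problems. The second half is due to Martin [20] for one objective and to Osuna-Gómez *et al.* [21] for several.

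For non-regular constraints, Avakov [2] and Izmailov [17] introduced multiplier rules that contain second derivatives along a direction $h$. These were extended by Avakov *et al.* [3] and Gfrerer [9]. Higher orders are the subject of $p$-regularity theory [4], which Brezhneva and Tret'yakov applied to classes of inequality systems [6, 7]. Constantin [8] treated nonsmooth degenerate multiobjective problems, and matching notions of generalized convexity were developed in [12, 13, 14].

Our starting point is the paper of Hernández-Jiménez *et al.* [15]. It proves a multiplier rule for (MOP) along directions that are 2-regular and *critical*, that is, $f'(x^*)h\leqq0$. It also shows that the rule is sufficient for weak efficiency exactly for 2-KKT-pseudoinvex problems.

This leaves the first half of the characterization open, because a solution need not have such a direction. At a non-regular point, the existence of one is in fact exceptional (Remark 4.8). The necessary condition of [15] may apply to none of the solutions (Example 5.1). Benko and Mehlitz [5] obtain related rules for scalar problems without prescribing the direction, but their direction is critical for the linearized constraints and need not be tangent to $A$. To our knowledge, no earlier result supplies the missing half.

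We prove the following.

- Izmailov's description of the tangent cone extends to inequality systems that are $k$-regular, for any order $k$ (Theorem 3.4).
- For a prescribed critical direction, regularity can be replaced by a weaker qualification, which is necessary and sufficient for the rule to hold for all objectives (Theorem 4.5).
- No critical direction is needed. Suppose that a weakly efficient solution is not isolated in $A$, and that the constraints are $k$-regular on all nonzero elements of the cone $H$ defined in (4). Then the rule holds along some nonzero tangent direction. For $k=2$ the weaker qualification suffices, and the rule is exactly that of [15]. This is our main result, Theorem 4.6.

Section 2 recalls the results of [15], and Section 3 describes the tangent cone. The necessary conditions are proved in Section 4 and illustrated in Section 5. Section 6 derives the complete characterization, and Section 7 contains our conclusions.

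## 2. Optimality conditions for 2-regular multiobjective problems

For vectors, $u<v$ and $u\leqq v$ are understood componentwise. Fix $x^*\in A$, put $I=\{i:g_i(x^*)=0\}$, and let $g_I=(g_i)_{i\in I}$.

The (contingent) tangent cone $T$ consists of the limits of $(x^l-x^*)/t_l$ with $x^l\in A$ and $t_l\to0^+$. It is closed, and $T=\{0\}$ if and only if $x^*$ is isolated in $A$.

**Definition 2.1.** The point $x^*$ is *weakly efficient* if no $x\in A$ satisfies $f(x)<f(x^*)$.

A first-order expansion of $f(x^l)$ shows that, at a weakly efficient solution,

$$f'(x^*)\xi<0\ \text{ has no solution }\xi\in T. \tag{1}$$

Let $h$ satisfy $g_I'(x^*)h\leqq0$. Put $I_h=\{i\in I:\nabla g_i(x^*)h=0\}$ and

$$Y_h=\{y:\nabla g_i(x^*)y+\tfrac12\nabla^2g_i(x^*)[h,h]\le0,\ i\in I_h\}.$$

*Izmailov's cone* consists of those $h$ for which $Y_h\ne\emptyset$. For such $h$, let $J_h$ be the set of $i\in I_h$ whose inequality is an equality throughout $Y_h$.

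**Definition 2.2 ([17]).** The constraints are *2-regular on $h$ in Izmailov's sense* if there are $\tilde\xi,\tilde\eta$ such that

$$\nabla g_i(x^*)\tilde\xi\le0\ \ (i\in I_h),\qquad \nabla g_i(x^*)\tilde\eta+\nabla^2g_i(x^*)[h,\tilde\xi]<0\ \ (i\in J_h).$$

**Theorem 2.3 ([15, Theorem 4.6]).** *Let $x^*$ be weakly efficient, let the constraints be 2-regular on $h$ in Izmailov's sense, and let $f'(x^*)h\leqq0$. Then there are $\nu\in\mathbb R^p_+\setminus\{0\}$ and $\lambda_i,\mu_i\ge0$ such that*

$$\nu f'(x^*)+\sum_{i\in I}\lambda_i\nabla g_i(x^*)+\sum_{i\in J_h}\mu_i\nabla^2g_i(x^*)[h,\cdot]=0,\qquad \sum_{i\in J_h}\mu_i\nabla g_i(x^*)=0. \tag{2}$$

A point satisfying (2) for a 2-regular $h$, critical or not, is called in [15] a *vector generalized Karush-Kuhn-Tucker point* (VGKKTP). Theorem 6.3 of [15] states that all these points are weakly efficient if and only if the problem is 2-KKT-pseudoinvex; see Section 6 for this notion.

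## 3. Description of the tangent cone for degeneracy of any order

For $1\le d\le k$ let $G_d(\xi)=\frac1{d!}g_I^{(d)}(x^*)[\xi]^d$. For $\mu\in\mathbb R^I$, the function $\mu G_d$ is a form of degree $d$. Its gradient satisfies Euler's identity $\mu G_d'(h)h=d\,\mu G_d(h)$.

We sort the nonnegative combinations of the active constraints by their order of vanishing:

$$M_1=\mathbb R^I_+,\qquad M_d=\{\mu\in M_{d-1}:\mu G_{d-1}\equiv0\}\quad(2\le d\le k),$$

$$M_{k+1}=\{\mu\in M_1:\mu g_I\equiv0\text{ near }x^*\}.$$

These cones decrease with $d$, and each is the intersection of $\mathbb R^I_+$ with a subspace. The Mangasarian-Fromovitz condition means $M_2=\{0\}$.

Write $|\mu|=\sum_i\mu_i$, and let $E_d$ be the finite set of vertices of $\{\mu\in M_d:|\mu|=1\}$. By Taylor's formula, as $t\to0^+$,

$$t^{-d}\mu g_I(x^*+t\xi)\to\mu G_d(\xi),\qquad t^{1-d}\mu g_I'(x^*+t\xi)\to\mu G_d'(\xi)\qquad(d\le k), \tag{3}$$

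uniformly for bounded $\xi$ and bounded $\mu\in M_d$. Hence $T$ is contained in the closed cone

$$H=H(x^*)=\{h:\mu G_d(h)\le0\ \text{ for all }\mu\in M_d,\ 1\le d\le k\}. \tag{4}$$

For $h\in H$ put

$$M_d(h)=\{\mu\in M_d:\mu G_d(h)=0\},$$

$$L(h)=\{\zeta:\mu G_d'(h)\zeta\le0\ \text{ for all }\mu\in M_d(h),\ 1\le d\le k\}.$$

The cone $M_d(h)$ is generated by a subset of $E_d$, so $L(h)$ is polyhedral. Below, superscripts on multipliers are indices, and sums over $d$ run from $1$ to $k$.

**Definition 3.1.** The constraints are *$k$-regular* at $x^*$ on $h\in H$ if

$$\mu^d\in M_d\ \ (1\le d\le k),\qquad \sum_d\mu^dG_d'(h)=0 \tag{5}$$

imply $\mu^d\in M_{d+1}$ for every $d$.

This is an analogue for inequalities of the surjectivity of the $p$-factor operator [4]. It holds on every $h\in H$ when $M_2=\{0\}$. Note also that (5) forces $\mu^d\in M_d(h)$ for all $d$, as one sees by applying it to $h$.

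**Proposition 3.2.** *Let $k=2$. Then $H$ is Izmailov's cone, and $M_2(h)$ consists of the elements of $M_2$ supported in $J_h$. The constraints are 2-regular on $h$ in Izmailov's sense if and only if Definition 3.1 holds and $M_3=\{0\}$.*

**Proof.** If $g_I'(x^*)h\leqq0$, every $\mu\in M_2$ is supported in $I_h$. By Farkas' lemma, $Y_h\neq\emptyset$ if and only if $\mu G_2(h)\le0$ for all $\mu\in M_2$. This identifies $H$.

For $\mu\in M_2$ and any $y\in Y_h$,

$$\mu G_2(h)=\sum_{i\in I_h}\mu_i\big(\nabla g_i(x^*)y+\tfrac12\nabla^2g_i(x^*)[h,h]\big).$$

All terms are nonpositive, which gives the description of $M_2(h)$.

By Motzkin's theorem [19], Definition 2.2 therefore says that (5) implies $\mu^2=0$. In that case $\mu^1\in M_2$ automatically. Since $(0,\mu^2)$ solves (5) for each $\mu^2\in M_3$, the last assertion follows. □

An equality written as two opposite inequalities gives $M_{k+1}\ne\{0\}$. Such pairs are excluded by Definition 2.2 but allowed by Definition 3.1.

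For equations one splits the multiplier space into a direct sum. For inequalities the splitting must preserve signs, and we obtain it by a support reduction of Carathéodory type.

**Lemma 3.3.** *For $1\le d\le k$ there is a closed, possibly nonconvex, cone $N_d\subseteq M_d$ such that $N_d\cap M_{d+1}=\{0\}$ and $M_d=N_d+M_{d+1}$.*

**Proof.** Let $N_d$ consist of the $\mu\in M_d$ whose support contains the support of no nonzero element of $M_{d+1}$. Clearly $N_d\cap M_{d+1}=\{0\}$. The cone $N_d$ is closed, because the support of a limit is eventually contained in the supports of the approximating vectors.

Let $\mu\in M_d\setminus N_d$, and take a nonzero $\mu'\in M_{d+1}$ supported in the support of $\mu$. Let $s$ be the largest number with $\mu-s\mu'\geqq0$. Then $\mu-s\mu'$ belongs to $M_d$ and has smaller support. After finitely many such steps we reach $N_d$. □

The next proof combines this lemma with Ioffe's penalization argument for error bounds [16]. It also uses the rescaling by orders that is customary for equations [4, 22].

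**Theorem 3.4.** *Let the constraints be $k$-regular on $h\in H$. Then $h\in T$, and for each $\zeta\in L(h)$ there are $\xi_s\in T$ with $\xi_s=h+s\zeta+O(s^2)$ as $s\to0^+$.*

**Proof.** By regularity, Lemma 3.3 and compactness, there is $c>0$ such that $\|\sum_d\mu^dG_d'(h)\|\ge3c\sum_d|\mu^d|$ whenever $\mu^d\in N_d$ for all $d$. By (3), there is a closed ball $B$, with center $h$ and radius $\rho>0$, such that for all small $t>0$,

$$\Big\|\sum_dt^{1-d}\mu^dg_I'(x^*+ty)\Big\|\ge2c\sum_d|\mu^d|\qquad(y\in B,\ \mu^d\in N_d). \tag{6}$$

For small $t$ the inactive constraints hold on $x^*+tB$. Since $M_{k+1}$ is finitely generated, we may also assume that $\mu g_I$ vanishes on a neighborhood of $x^*+tB$ for every $\mu\in M_{k+1}$.

Define

$$w_t(y)=\max\{0,\ t^{-d}e\,g_I(x^*+ty)\},\qquad w(y)=\max\{0,\ eG_d(y)\},$$

where the maxima run over all $d\le k$ and $e\in E_d$. Then $w_t\to w$ by (3).

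Fix $\xi$ with $\|\xi-h\|<\rho/2$ and $w(\xi)<c\rho/2$. Let $y_t$ minimize $w_t(y)+c\|y-\xi\|$ on $B$. Then

$$c\|y_t-\xi\|\le w_t(\xi), \tag{7}$$

so $y_t$ is interior to $B$ for small $t$. We claim that $w_t(y_t)=0$.

Suppose that $w_t(y_t)>0$. Let $v$ be the element of least norm in the convex hull of the gradients of the functions attaining the maximum at $y_t$. The derivative of $w_t$ at $y_t$ in the direction $-v$ is at most $-\|v\|^2$. By the minimality of $y_t$, it is at least $-c\|v\|$. Hence $\|v\|\le c$.

The corresponding convex combination $\mu\in M_1$ of the vectors $t^{-d}e$ thus satisfies

$$\mu g_I(x^*+ty_t)=w_t(y_t),\qquad \|t\mu g_I'(x^*+ty_t)\|\le c. \tag{8}$$

By Lemma 3.3 we can write $\mu=\sum_dt^{-d}\mu^d+\mu^{k+1}$, with $\mu^d\in N_d$ and $\mu^{k+1}\in M_{k+1}$. The last term contributes nothing to (8). Each $\mu^d$ is a nonnegative combination of elements of $E_d$ with total weight $|\mu^d|$, so

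$$w_t(y_t)=\sum_dt^{-d}\mu^dg_I(x^*+ty_t)\le w_t(y_t)\sum_d|\mu^d|.$$

Therefore $\sum_d|\mu^d|\ge1$, and (6) contradicts (8). This proves the claim.

Since $E_1$ consists of the coordinate vectors, the claim gives $x^*+ty_t\in A$. Letting $t\to0^+$ in (7), we obtain

$$\operatorname{dist}(\xi,T)\le w(\xi)/c.$$

It remains to note that $w(h)=0$, and that $w(h+s\zeta)=O(s^2)$ for $\zeta\in L(h)$. □

Regularity on all nonzero directions is generic once the pattern of degeneracy is fixed. To state this, let $Q$ be the space of maps $q=q_2+\dots+q_k:\mathbb R^n\to\mathbb R^I$ such that each $q_d$ is a homogeneous polynomial map of degree $d$ with $\mu q_d\equiv0$ for all $\mu\in M_{d+1}$.

**Proposition 3.5.** *For almost every sufficiently small $q\in Q$, the constraints $g_I(x)+q(x-x^*)$ have the same cones $M_1,\dots,M_k$, and they are $k$-regular on every nonzero element of their own cone $H$.*

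**Proof.** Put $q_1=0$ and $\tilde G_d=G_d+q_d$. For $d<k$ we have $\mu G_d\not\equiv0$ when $\mu\in N_d\setminus\{0\}$. By compactness the same holds for $\tilde G_d$ if $q$ is small. Also, $\mu\tilde G_d\equiv0$ for $\mu\in M_{d+1}$. Lemma 3.3 and induction show that $M_1,\dots,M_k$ are unchanged. The cone $M_{k+1}$ can only grow, and below it denotes the original cone.

Let $h\neq0$ belong to the perturbed cone, and compute $M_d(h)$ with $\tilde G_d$. Put

$$X=\{\xi:\nabla g_i(x^*)\xi=0,\ i\in I_h\}.$$

For $2\le d\le k$, let $\pi_d$ be the orthogonal projection onto $W_d=\operatorname{span}M_d(h)\cap M_{d+1}^\perp$. Only finitely many tuples $(X,W_2,\dots,W_k)$ can occur as $q$ and $h$ vary.

For each tuple, the map $(\xi,q)\mapsto(\pi_d\tilde G_d(\xi))_{d\ge2}$ from $(X\setminus\{0\})\times Q$ to $\prod_{d\ge 2} W_d$ is a submersion, since it is already one in $q$. By the parametric transversality theorem [11], for almost every $q$ the value $0$ is regular for all the resulting maps of $\xi$.

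Fix such a $q$, and let (5) hold at $h$ for the perturbed constraints. Then $\mu^d\in M_d(h)$, so $\mu^1G_1$ vanishes on $X$. For $d\ge2$ we have $\mu^d-\pi_d\mu^d\in\operatorname{span}M_{d+1}$. Hence

$$\sum_{d\ge2}(\pi_d\mu^d)\tilde G_d'(h)=0\quad\text{on }X.$$

As $h$ is a regular zero, $\pi_d\mu^d=0$ for $d\geq 2$. Thus $\mu^d\in\mathbb R^I_+\cap\operatorname{span}M_{d+1}=M_{d+1}$ for $d\ge2$, and then (5) gives $\mu^1\in M_2$. □

## 4. Necessary optimality conditions without critical directions

We first extend the notion of VGKKTP to order $k$.

**Definition 4.1.** The point $x^*$ is a *$k$-VGKKTP with respect to $h\in H$* if there are $\nu\in\mathbb R^p_+\setminus\{0\}$ and $\mu^d\in M_d$ such that

$$\nu f'(x^*)+\sum_d\mu^dG_d'(h)=0,\qquad \mu^dG_d(h)=0\ \text{ for even }d. \tag{9}$$

The multipliers are *complementary* if $\mu^dG_d(h)=0$ for every $d$.

**Remark 4.2.** For $k=2$, Proposition 3.2 shows that (9) is exactly (2). For any $k$, applying (9) to $h$ gives

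$$\nu f'(x^*)h=-\sum_dd\,\mu^dG_d(h)\ge0.$$

So the multipliers are complementary if and only if $\nu f'(x^*)h=0$. This is automatic when $h$ is critical.

**Definition 4.3.** The constraints are *qualified* on $h\in H$ if

$$L(h)\subseteq\operatorname{cl}(T-\mathbb R_+h).$$

The direction $h$ is *efficient* if no $\xi\in T$ satisfies $f'(x^*)\xi<f'(x^*)h$.

For $h=0$ this qualification is Abadie's. It follows from $k$-regularity, because $(\xi_s-h)/s\to\zeta$ in Theorem 3.4.

The qualification implies $h\in T$. Indeed, $h\in L(h)$ by Euler's identity, so $\xi^l-s_lh\to h$ for some $\xi^l\in T$ and $s_l\ge0$. Then $\xi^l/(1+s_l)\to h$.

By (1), every critical direction at a weakly efficient solution is efficient.

**Lemma 4.4.** *Let $h\in H$, and let $C$ be a matrix with $n$ columns.*

*(a) The system $C\zeta<0$, $\zeta\in L(h)$, has no solution if and only if $\nu C+\sum_d\mu^dG_d'(h)=0$ for some nonzero $\nu\geqq0$ and some $\mu^d\in M_d(h)$.*

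*(b) If this system has a solution and the constraints are qualified on $h$, then $C\xi<Ch$ for some $\xi\in T$.*

**Proof.** Part (a) is Motzkin's theorem, applied to the generators of the cones $M_d(h)$. In (b), the qualification gives $\xi'\in T$ and $s\ge0$ with $C(\xi'-sh)<0$. Increasing $s$ slightly, we may assume $s>0$. Take $\xi=\xi'/s$. □

The next theorem contains Theorem 2.3 and identifies the weakest hypothesis on the constraints under which its conclusion holds for all objectives. The converse part adapts the construction of Gould and Tolle [10]. For the first-order multiobjective case see [1].

**Theorem 4.5.** *For $h\in H$ the following are equivalent.*

*(i) The constraints are qualified on $h$.*

*(ii) For every $p$ and every $f$ for which $h$ is an efficient direction, $x^*$ is a $k$-VGKKTP with respect to $h$, with complementary multipliers.*

*(iii) For every $p$ and every $f$ of class $C^1$ for which $x^*$ is weakly efficient and $h$ is critical, $x^*$ is a $k$-VGKKTP with respect to $h$.*

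**Proof.** Lemma 4.4 shows that (i) implies (ii). By (1), (ii) implies (iii).

Suppose that (i) fails, and take $\zeta\in L(h)$ outside the closed cone $R=\operatorname{cl}(T-\mathbb R_+h)$. Let $U$ be the interior of the cone generated by a small cube centered at $\zeta$, so that $U\cap R=\emptyset$.

The set $D=U+\mathbb R_+h$ is open, convex and disjoint from $T$. Its closure is a polyhedral cone containing $h$. Hence $D=\{\xi:C\xi<0\}$ for some matrix $C$ with rows $C_1,\dots,C_p$. We have

$$C\zeta<0,\qquad Ch\leqq0,\qquad \varphi(\xi):=\max_jC_j\xi\ge0\quad(\xi\in T).$$

Let $\omega(r)$ be the supremum of $0$ and of the numbers $-\varphi(x-x^*)/\|x-x^*\|$ with $x\in A$ and $0<\|x-x^*\|\le r$. This function is bounded and nondecreasing. It tends to $0$ as $r\to0^+$, because $\varphi\ge0$ on $T$.

Its majorant $\bar\omega(r)=\int_1^2\omega(ru)\,du$ is continuous and nondecreasing, and $\bar\omega(0)=0$. Put

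$$\theta(r)=\int_0^{2r}\bar\omega(u)\,du,\qquad f_j(x)=C_j(x-x^*)+\theta(\|x-x^*\|).$$

Then $f$ is of class $C^1$, $f(x^*)=0$ and $f'(x^*)=C$. Since $\theta(r)\ge r\omega(r)$, we have $\max_jf_j\ge0$ on $A$. Thus $x^*$ is weakly efficient and $h$ is critical.

By Remark 4.2, any multipliers in (9) would be complementary. Lemma 4.4(a) excludes this, since $C\zeta<0$. So (iii) fails. □

We say that *condition* $(R_k)$ holds at $x^*$ if at least one of the following is true:

- the constraints are $k$-regular on every nonzero $h\in H$;
- $k=2$ and the constraints are qualified on every nonzero $h\in H$.

In either case $T=H$. We can now prove the main result.

**Theorem 4.6.** *Let $x^*$ be a weakly efficient solution that is not isolated in $A$, and let $(R_k)$ hold at $x^*$. Then $x^*$ is a $k$-VGKKTP with respect to some nonzero $h\in T$. More precisely:*

*(a) If $\nabla f_j(x^*)\xi\le0$ for some $j$ and some nonzero $\xi\in H$, then $h$ can be chosen so that the multipliers are complementary.*

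*(b) Otherwise no nonzero direction has complementary multipliers. However, for every prescribed $\nu\in\mathbb R^p_+\setminus\{0\}$, system (9) can be solved with a nonzero $h\in T$ and with $\mu^dG_d(h)=0$ for all $d$ except one odd value.*

**Proof.** Put $C=f'(x^*)$. Since $x^*$ is not isolated, $H\ne\{0\}$.

(a) By Theorem 4.5 it suffices to find a nonzero efficient direction. A nonzero critical direction in $H$ is efficient, so suppose that there is none. Then

$$K=\{\xi\in H:\ C_l\xi\le1,\ l=1,\dots,p\}$$

is compact, because an unbounded sequence in $K$ would give a nonzero critical direction after normalization.

By hypothesis, $K$ contains a nonzero point at which $C_j\xi\le0$. Hence $C_j\xi$ attains its minimum over $K$ at some $h\ne0$. If $\xi\in T$ and $C\xi<Ch$, then $\xi\in K$ and $C_j\xi<C_jh$, which is impossible. So $h$ is efficient.

(b) Now $C\xi>0$ for all nonzero $\xi\in H$, and the first assertion follows from Remark 4.2.

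Take a nonzero $\xi_0\in H$. Then $-\xi_0\notin H$, so there are $d_0\le k$ and $e\in M_{d_0}$ such that the form $P=eG_{d_0}$ satisfies $P(-\xi_0)>0\ge P(\xi_0)$. It follows that $d_0$ is odd and $P(\xi_0)<0$.

Fix $\nu$ and put $\ell=\nu C$. This functional is positive on $H\setminus\{0\}$, so the set $\{\xi\in H:\ell\xi\le1\}$ is compact. Let $h$ minimize $P$ on it. Then $P(h)<0$, $h\ne0$ and $\ell h>0$. Moreover,

$$\ell\xi<\ell h,\quad P(\xi)<P(h)\qquad\text{has no solution }\xi\in H. \tag{10}$$

We claim that no $\zeta\in L(h)$ satisfies both $\ell\zeta<0$ and $\nabla P(h)\zeta<0$. If the constraints are $k$-regular on $h$, the points $\xi_s$ of Theorem 3.4 would contradict (10) for small $s$. If $k=2$ and the constraints are qualified on $h$, then $P$ is linear, and Lemma 4.4(b) would contradict (10).

By Lemma 4.4(a), there are $\alpha,\beta\ge0$, not both zero, and $\mu^d\in M_d(h)$ with

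$$\alpha\ell+\beta\,eG_{d_0}'(h)+\sum_d\mu^dG_d'(h)=0.$$

Applying this to $h$ gives $\alpha\,\ell h+\beta d_0P(h)=0$, so both $\alpha$ and $\beta$ are positive. Replace $\mu^{d_0}$ by $\mu^{d_0}+\beta e$ and divide by $\alpha$. This yields (9) with the prescribed $\nu$, and complementarity is lost only at the odd order $d_0$. □

**Remark 4.7.** Local weak efficiency is enough, since only (1) was used. Also, the proof selects $h$ from $f'(x^*)$ and $G_1,\dots,G_k$ alone, and it uses the hypothesis on the constraints only on that single direction. There is no conflict with [15, Example 5.2], which shows that the rule can fail along an *arbitrary* non-critical direction.

**Remark 4.8.** Assume $(R_k)$. Let $Z$ be the set of $p\times n$ matrices $C$ such that $C\xi<0$ has no solution in $H$, while $Ch\leqq0$ has a nonzero solution in $H$. By (1), a weakly efficient solution has a nonzero critical direction in $H$ only if $f'(x^*)\in Z$.

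The set $Z$ is semialgebraic. It has empty interior, since subtracting $\varepsilon h^t$ from every row of $C$ makes $Ch<0$. Hence $Z$ has measure zero. Furthermore, $h=0$ is 2-regular in Izmailov's sense only if $M_2=\{0\}$.

Thus, at a non-isolated point where $(R_2)$ holds and the Mangasarian-Fromovitz condition fails, Theorem 2.3 applies only to a null set of Jacobians. Theorem 4.6 has no such restriction.

## 5. Examples

In all the examples $x^*=0$. We begin with solutions that Theorem 2.3 does not detect.

**Example 5.1.** Let $k=2$, $g_1=x_1^2+x_2^2-x_3^2$ and $g_2=-x_3$. Then $M_2=\mathbb R_+(1,0)$ and $H=A$. The constraints are 2-regular in Izmailov's sense on every nonzero $h\in H$, but not on $h=0$.

For $f=(x_1+2x_3,\ x_2+2x_3)$, both objectives are positive on $A\setminus\{0\}$. The origin is the only weakly efficient solution. It is not a KKT point and has no nonzero critical direction, so Theorem 2.3 applies to no solution of this problem. In agreement with Theorem 4.6(b), every $\nu\geqq0$ with $\nu_1^2+\nu_2^2=1$ satisfies (9) with

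$$h=(-\nu_1,-\nu_2,1)^t,\qquad \mu^1=(0,\ 2\nu_1+2\nu_2-1),\qquad \mu^2=(\tfrac12,0).$$

For $f=(5x_1+4x_2+5x_3,\ -5x_1+4x_2+5x_3)$, the sum of the objectives is positive on $A\setminus\{0\}$. Again the origin is weakly efficient, is not a KKT point, and has no nonzero critical direction. Here case (a) occurs, with

$$h=(-3,-4,5)^t,\qquad \nu=(\tfrac45,\tfrac15),\qquad \mu^1=0,\qquad \mu^2=(\tfrac12,0).$$

Note that $f'(0)h=(-6,24)^t$. □

The second example needs order three.

**Example 5.2.** Let

$$g_1=x_3,\qquad g_2=-x_3+x_1^3-x_1x_2^2+x_2^4,\qquad f=(-x_1+2x_2,\ -x_1-2x_2).$$

If $f(x)<0$, then $x_1>2|x_2|$ and $g_1(x)+g_2(x)>0$. So the origin is weakly efficient. Since $G_2\equiv0$, the first coordinate shows that (2) fails for every $h$.

For $k=3$ we have $M_2=M_3=\mathbb R_+(1,1)$ and $H=\{h:h_3=0,\ h_1^3\le h_1h_2^2\}$. The vector $(3h_1^2-h_2^2,\,-2h_1h_2)$ does not vanish on $H\setminus\{0\}$, so $(R_3)$ holds. There is no nonzero critical direction, and (9) holds with

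$$h=(1,1,0)^t,\qquad \nu=(\tfrac34,\tfrac14),\qquad \mu^1=\mu^2=0,\qquad \mu^3=(\tfrac12,\tfrac12).\qquad□$$

The qualification of Definition 4.3 is strictly weaker than regularity.

**Example 5.3.** Let $k=2$ and $g=(-x_1,-x_2,x_1x_2)$. Then $H=T$ is the union of the two nonnegative half-axes. For $h=(1,0)^t$, relation (5) holds with $\mu^1=(0,1,0)$ and $\mu^2=(0,0,1)$, so regularity fails. However, $L(h)=\mathbb Rh\subseteq T-\mathbb R_+h$. The other half-axis is symmetric, so $(R_2)$ holds. □

Isolated points must be excluded from Theorem 4.6, as $g=x^2$ and $f=x$ show. The last example shows that a single bad ray can destroy the conclusion.

**Example 5.4.** Let $k=2$, $f=10x_1+x_3$ and

$$g_1=x_1^2-x_2x_3,\quad g_2=x_2x_3-x_1^2-x_1x_2,\quad g_3=4x_2-x_3,\quad g_4=-x_2-x_3.$$

Then $H=A$. Since $g_3+4g_4=-5x_3$ and $g_1+g_2=-x_1x_2$, every nonzero feasible point is a positive multiple of some $h=(a,b,1)^t$ with $0\le a\le\frac12$ and $0\le b\le\frac14$. Moreover, $a=0$ if and only if $b=0$. In particular, the origin is the unique minimizer.

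If $b>0$, at most one of $g_1,g_2$ vanishes at $h$, and its gradient there has nonzero first coordinate. Hence the constraints are 2-regular on every nonzero element of $H$ outside the ray through $(0,0,1)^t$.

With $\nu=1$, the rule reads

$$(10,0,1)+\mu_1(2a,-1,-b)+\mu_2(-2a-b,\,1-a,\,b)+\lambda_3(0,4,-1)+\lambda_4(0,-1,-1)=0,$$

with nonnegative multipliers and $\mu_ig_i(h)=0$. The first coordinate forces $b>0$ and $\mu_2>0$. Therefore $\mu_1=0$ and $\mu_2=10/(2a+b)\ge8$.

Subtracting the third coordinate from the second gives $\mu_2(1-a-b)+5\lambda_3=1$. The left side is at least $2$, so the rule holds for no direction. □

## 6. Generalized convexity and complete characterization of weakly efficient solutions

In this section $x^*$ ranges over $A$, and $G_d$, $M_d$ and $H$ refer to that point. Let $\mathcal W$ be the set of weakly efficient solutions. Let $\mathcal K$ be the set of feasible points that are $k$-VGKKTP with respect to some nonzero direction.

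**Definition 6.1.** (MOP) is *$k$-KKT-pseudoinvex* if, for all $x,x^*\in A$ with $f(x)<f(x^*)$ and every nonzero $h\in H(x^*)$, there is $\eta\in\mathbb R^n$ such that

$$\begin{cases}f'(x^*)\eta<0,\\ \mu G_d'(h)\eta\le0&\text{for odd }d\le k\text{ and }\mu\in M_d,\\ \mu G_d'(h)\eta\le0&\text{for even }d\le k\text{ and }\mu\in M_d(h).\end{cases} \tag{11}$$

**Remark 6.2.** Let $k=2$. By Proposition 3.2 and Farkas' lemma, the last line of (11) says that some $\gamma$ satisfies

$$\nabla^2g_i(x^*)[\eta,h]+\nabla g_i(x^*)\gamma\le0\qquad(i\in J_h).$$

So (11) is the system that defines 2-KKT-pseudoinvexity in [15], where it is required on the 2-regular directions.

Suppose that $A$ has no isolated points and that all nonzero elements of the cones $H(x^*)$ are 2-regular in Izmailov's sense. Then Definition 6.1 agrees with that of [15], and $\mathcal K$ is the set of VGKKTP. The direction $h=0$ makes no difference: for it, (2) is the ordinary KKT system, whose multipliers serve for every $h$.

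**Theorem 6.3.** *Suppose that $A$ has no isolated points and that $(R_k)$ holds at every point of $A$. Then $\mathcal W\subseteq\mathcal K$, and $\mathcal W=\mathcal K$ if and only if (MOP) is $k$-KKT-pseudoinvex.*

**Proof.** The inclusion is Theorem 4.6. For the rest we use the argument of [20, 21, 15]. By Motzkin's theorem, for each pair $(x^*,h)$ exactly one of the systems (9) and (11) is solvable. Hence Definition 6.1 says precisely that no point of $A\setminus\mathcal W$ belongs to $\mathcal K$. □

The new part of this theorem is the inclusion $\mathcal W\subseteq\mathcal K$. It also yields a class of problems that can be recognized without searching for $\eta$. Lasserre [18] showed that the KKT conditions characterize the minimizers of a convex function on a convex set described by possibly nonconvex constraints. He assumes Slater's condition and nonvanishing active gradients. The next theorem allows degenerate descriptions, such as that of Example 5.1.

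Recall that $f_j$ is *pseudoconvex* if $f_j(x)<f_j(x^*)$ implies $\nabla f_j(x^*)(x-x^*)<0$.

**Theorem 6.4.** *Let $k=2$. Suppose that $A$ has no isolated points and that $(R_2)$ holds at every point of $A$. The following are equivalent.*

*(i) $A$ is convex.*

*(ii) $\mathcal W=\mathcal K$ for every $p$ and all pseudoconvex $f_1,\dots,f_p$.*

*(iii) $\mathcal W=\mathcal K$ for every scalar linear objective.*

**Proof.** Assume (i). Let $x,x^*\in A$ with $f(x)<f(x^*)$, let $h\in H$, and put $\eta=x-x^*$. Pseudoconvexity gives $f'(x^*)\eta<0$.

The cone $H=T$ is convex and contains $\eta$. Hence $\mu G_1(\eta)\le0$ for $\mu\in M_1$. Also $h+s\eta\in H$ for $s\ge0$, so

$$\mu G_2(h+s\eta)\le0=\mu G_2(h)\qquad(\mu\in M_2(h)).$$

Differentiating at $s=0$ gives the last line of (11). Now (ii) follows from Theorem 6.3.

Clearly (ii) implies (iii).

Assume (iii), and suppose that $z\in\operatorname{conv}A\setminus A$. Let $x^*$ be a point of the closed set $A$ nearest to $z$. By Theorem 4.6, $x^*\in\mathcal K$ for the objective $\frac12\|x-z\|^2$. The linear objective $(x^*-z)^tx$ has the same gradient at $x^*$, so $x^*\in\mathcal K$ for it as well.

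By (iii), $x^*$ minimizes this linear function on $A$, and therefore on $\operatorname{conv}A$. This gives $(x^*-z)^t(z-x^*)\ge0$, which contradicts $z\ne x^*$. □

## 7. Conclusions

The necessary condition of [15] assumes 2-regularity along a critical direction. We have weakened these assumptions in three ways:

- Regularity of order two is replaced by regularity of any finite order, a notion that also admits equality constraints.
- Along a prescribed critical direction, regularity is replaced by the weakest qualification that guarantees the rule for all objectives.
- Under $(R_k)$, a solution that is not an isolated feasible point needs no critical direction.

When $(R_k)$ holds throughout a feasible set without isolated points, the generalized KKT points therefore include all weakly efficient solutions. The two sets are then equal exactly for $k$-KKT-pseudoinvex problems. Some qualification remains necessary, as Example 5.4 shows, but by Proposition 3.5 condition $(R_k)$ at a given point is generic for each pattern of degeneracy.
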